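\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cube}[1]{\{0,1\}^{#1}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rel}{\mathrm{Rel}}

\title{A Short Proof that Juntas are Learnable\\ under Smooth Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chandrasekaran and Klivans that $O(\log n)$-juntas can be learned exactly, in polynomial time, over Markov Random Fields (MRFs) with a smoothed external field. The algorithm and the hypotheses are unchanged. The original proof changes measure to an auxiliary MRF, extracts a multilinear polynomial from the density ratio, and invokes the anticoncentration lemma of Kalai and Teng. We replace all three steps by one induction that fixes a variable at a time and uses only the integral of $|u|^{-1/2}$ over an interval. A single Chernoff bound then finishes the proof.
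\end{abstract}

\section{Introduction}
A $k$-junta is a function $f:\cube{n}\to\{0,1\}$ whose value is determined by at most $k$ of its input bits. Learning such a function from random labelled examples is a basic model of feature selection \cite{BL97}. The difficulty lies in locating the relevant bits, since afterwards only a table of $2^k$ entries has to be filled in. For uniformly distributed examples, the algorithms of \cite{MOS04,Val12} beat exhaustive search but still take time $n^{\Omega(k)}$.

\subsection{Smoothed Analysis: Product Distributions}
Kalai and Teng \cite{KT08} showed that this difficulty disappears for a product distribution whose biases have been perturbed at random. With high probability over the perturbation, every relevant bit is noticeably correlated with the label. An irrelevant bit is independent of the label, so estimating $n$ correlations reveals the junta.

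\subsection{Smoothed Analysis: Markov Random Fields}
Chandrasekaran and Klivans \cite{CK25} extended this result to dependent bits. We recall their model, writing $N_G(i)$ for the set of neighbours of $i$ in a graph $G$.

\begin{definition}[Dependency graph]
\label{defn:graph}
A graph $G$ on $[n]$ is a dependency graph for a distribution on $\cube{n}$ if, for every $i$, conditioning on $x_{N_G(i)}$ makes $x_i$ independent of $x_{-i}$. This is called the Markov property.
\end{definition}

\begin{definition}[$(\sigma,\lambda)$-smooth MRF \cite{CK25}]
\label{defn:smooth}
Fix $\sigma\in(0,1/2)$ and $\lambda\geq0$. Let $\bar\psi$ be a multilinear polynomial with $\|\partial_j\bar\psi\|_1\leq\lambda$ for all $j\in[n]$, where $\|\cdot\|_1$ sums the absolute values of the coefficients. Draw $w_1,\dots,w_n$ independently and uniformly from $[1-\sigma,1+\sigma]$. The resulting $(\sigma,\lambda)$-smooth MRF gives each $x\in\cube{n}$ probability proportional to
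\[
W(x)=\exp(\bar\psi(x))\prod_{j=1}^n w_j^{x_j}.
\]
\end{definition}

In the notation of \cite{CK25}, $w_j=1+\alpha_j$, and the external field at $j$ is shifted by $\Delta_j=\log w_j$. The smoothing multiplies the odds of $x_j$ given $x_{-j}$ by the constant $w_j$, so it does not affect which graphs are dependency graphs. As usual, $\bar\psi$, $G$ and the target function are fixed before $w$ is drawn.

\subsection{Our Results}
Our contribution is a simpler proof of the main theorem of \cite{CK25}.

\begin{theorem}[Chandrasekaran and Klivans]
\label{thm:informal}
Suppose that examples come from a $(\sigma,\lambda)$-smooth MRF with a known dependency graph of degree at most $d$, and are labelled by a $k$-junta $f$. Given a suitable threshold and
\[
N\geq\poly\big(\log n,\ e^{\lambda(d+k)},\ 2^{d+k},\ \sigma^{-k},\ 1/\delta\big)
\]
examples, Algorithm~\ref{alg:learn} takes time $\poly(n,N)$. Its output equals $f$ with probability at least $1-\delta$ over the smoothing and the examples.
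\end{theorem}

The running time is polynomial when $d,k=O(\log n)$ and $\lambda,\sigma$ are constants. Theorem~\ref{thm:main} gives the threshold and the sample size explicitly. The core of the proof is Lemma~\ref{lem:main}, and the only result we import is the Chernoff bound.

\subsection{Related Work}
\paragraph{Learning Juntas under Smoothing}
The closest work is \cite{CK25}, which contains the only earlier proof of Theorem~\ref{thm:informal} that we know of. The algorithm, the identity \eqref{eqn:cov}, and the plan of separating relevant from irrelevant variables by two claims all come from that paper. It builds in turn on results for product distributions \cite{MOS04,KT08,KST09,BDM20}. Our sampling argument is routine. As in \cite{BDM20}, it treats an empirical conditional mean as a ratio of two frequencies.

\paragraph{Anticoncentration and Fractional Moments}
Kalai and Teng \cite{KT08} prove a continuous Schwartz--Zippel lemma for multilinear polynomials. They reduce to a monomial, one variable at a time, using that an interval centred at the origin is the worst case. They then apply Markov's inequality to the moment of order $-1/2$. We borrow both the centred interval and the moment from them. The new step is to run an induction directly on the conditional expectations of the MRF, with no reduction to a polynomial. Averaging a fractional power of a linear fractional function of one random site parameter is also familiar from the work of Aizenman and Molchanov \cite{AM93} on Anderson localization.

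\paragraph{Supervised Learning over Graphical Models}
Kanade and Mossel \cite{KM15} learn juntas over MRFs from the labelled trajectory of a Markov chain. Recent papers \cite{CGMV26,FYYZ26} use low-degree approximation to learn $\mathsf{AC}^0$ in quasipolynomial time over graphical models that satisfy mixing or local sampling conditions. Theorem~\ref{thm:informal} assumes no such condition.

\section{Preliminaries}
\label{sec:prelims}
Fix a $(\sigma,\lambda)$-smooth MRF, and set
\[
\eta=\frac{e^{-\lambda}}{3},\qquad \beta=\frac{\sigma\eta}{4}.
\]
A \emph{restriction} $\rho\in\{0,1,*\}^n$ fixes the coordinates in $\supp(\rho)=\{j:\rho_j\neq *\}$ and so describes a subcube. We write $g_\rho$ for a function $g$ restricted to this subcube. The symbols $\Pr_\rho$ and $\E_\rho$ refer to the MRF conditioned on the subcube, so these quantities are functions of $w$. The symbols $\Pr_w$ and $\E_w$ refer to the smoothing. We use the convention $0^{-1/2}=\infty$.

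The next fact records how one weight $w_j$ enters the distribution. It is read off from the formula for $W$ (proof in Appendix~\ref{app:prelims}).

\begin{fact}
\label{fact:split}
Let $\rho$ be a restriction and $j\notin\supp(\rho)$. For $b\in\{0,1\}$, let $\rho^b$ extend $\rho$ by fixing $x_j=b$.
\begin{enumerate}
\item[(a)] Neither of the distributions $\Pr_{\rho^0}$ and $\Pr_{\rho^1}$ depends on $w_j$.
\item[(b)] $\Pr_\rho[x_j=1]=\frac{w_j}{w_j+r}$, where $r\in[e^{-\lambda},e^\lambda]$ does not depend on $w_j$.
\item[(c)] Each of $\frac{w_j}{w_j+r}$, $\frac{r}{w_j+r}$ and $\frac{1}{w_j+r}$ is at least $\eta$.
\end{enumerate}
In particular, by the chain rule, every assignment to $s$ coordinates has probability at least $\eta^s$.
\end{fact}

\begin{fact}[Chernoff bound, see {\cite[Chapter 4]{MU05}}]
\label{fact:chernoff}
Let $\epsilon\in(0,1)$. In $N$ independent trials, the frequency of an event of probability $p$ lies in $[(1-\epsilon)p,(1+\epsilon)p]$, except with probability at most $2\exp(-\epsilon^2pN/3)$.
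\end{fact}

\section{Algorithm and Analysis}
From now on $f$ is the target $k$-junta, with $k\geq1$, and $R$ is its set of relevant variables. We write $\D$ for the law of $(x,y)$, where $x$ is drawn from the MRF and $y=f(x)$.

\subsection{Prior Work: Reduction to Polynomial Anticoncentration}
In an MRF, an irrelevant bit can be correlated with the label through its neighbours. The remedy in \cite{CK25} is to fix the neighbours first. For $i\in[n]$ and $\rho$ with $\supp(\rho)=N_G(i)$, define
\[
I(i,\rho)=\big|\E_\rho[yx_i]-\E_\rho[y]\,\E_\rho[x_i]\big|.
\]
For a sample $S$, let $I_S(i,\rho)$ be the same expression with averages over the examples in $S$ that agree with $\rho$ (and $0$ if there are none). Their algorithm keeps the variables for which this estimate is large.

\medskip
\begin{algorithm}[H]
\caption{LearnJunta$(S,G,\tau)$, from \cite{CK25}}
\label{alg:learn}
\DontPrintSemicolon
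$\rel\gets\{i\in[n]: I_S(i,\rho)>\tau\text{ for some $\rho$ with }\supp(\rho)=N_G(i)\}$\;
\Return a function $\hat f$ of the variables in $\rel$ that makes the fewest errors on $S$\;
\end{algorithm}
\medskip

The Markov property reduces the study of $I(i,\rho)$ to that of $\E_\rho[g_i]$, where $g_i$ is the discrete derivative of $f$ in direction $i$. Since $g_i$ can take both signs, the main task is to rule out cancellation in this average. The proof in \cite{CK25} has three steps.
\begin{enumerate}
\item Build a second MRF by removing the perturbation from the unfixed variables of $g_i$. Compute the density ratio between the two conditioned MRFs, and bound the ratio of their partition functions.
\item Write what remains as a multilinear polynomial in the removed perturbations, and bound a coefficient of top degree from below.
\item Apply the multivariate anticoncentration lemma of \cite{KT08,KST09}, which has its own proof.
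\end{enumerate}
Three concentration arguments follow. They control the number of examples in each subcube, the averages within each subcube, and the coverage of the truth table.

\subsection{Fixing One Variable at a Time: Our Techniques}
We never leave the given MRF. Split the subcube of $\rho$ on a variable $x_j$, and let $a_0,a_1$ be the conditional means of a function $g$ on the two halves. As a function of the bias of $x_j$, the mean $\E_\rho[g]$ is affine with slope $a_1-a_0$. For a product distribution this slope is the mean of a derivative of $g$, and one can recurse on the derivative. For an MRF this fails, because the other variables have different laws on the two halves.

Viewing the mean as a function of $w_j$ removes the obstacle. By Fact~\ref{fact:split},
\begin{equation}
\label{eqn:split}
\E_\rho[g]=\frac{w_ja_1+ra_0}{w_j+r},\qquad\text{where } a_b=\E_{\rho^b}[g],
\end{equation}
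and none of $a_0,a_1,r$ depends on $w_j$. The denominator is bounded. The numerator has slope $a_1$, which is a conditional mean of \emph{the same function under the same MRF}, with one more variable fixed. We can therefore recurse on restrictions. Tracking the moment of order $-1/2$ makes the losses multiply, so that the failure probability is paid for only once, at the end.

For the sampling step, we show that a short list of subcubes all appear in $S$ with nearly the right frequency. This one event makes every estimate accurate and also fills in the truth table. The outcome is the following explicit form of Theorem~\ref{thm:informal} (proof completed in Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
Let the marginal of $\D$ be a $(\sigma,\lambda)$-smooth MRF with dependency graph $G$ of degree at most $d$, and let the labels be given by a $k$-junta $f$. For $\delta\in(0,1)$, take
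\[
\tau=\frac{\delta^2\beta^k}{8k^2}
\qquad\text{and}\qquad
N\geq\frac{300}{\tau^2\,\eta^{d+k+1}}\,\ln\frac{2^{d+k+3}n}{\delta}.
\]
On $S\sim\D^{\otimes N}$, Algorithm~\ref{alg:learn} takes time $\poly(n,N)$. With probability at least $1-\delta$ over $w$ and $S$, its output agrees with $f$ on all of $\cube{n}$.
\end{theorem}

The required sample size is
\[
O\Big(k^4\delta^{-4}\,(12e^\lambda/\sigma)^{2k}\,(3e^\lambda)^{d+k+1}\,\big(d+k+\log(n/\delta)\big)\Big),
\]
which is bounded by a fixed polynomial in the five quantities of Theorem~\ref{thm:informal}.

\subsection{Proofs}
\label{subsec:proofs}
Let $h_i(x)$ be the value of $f$ when $x_i$ is set to $0$, and let $h_i(x)+g_i(x)$ be its value when $x_i$ is set to $1$. Then $f=x_ig_i+h_i$. The function $g_i$ takes values in $\{-1,0,1\}$, depends only on the variables in $R\setminus\{i\}$, and vanishes identically exactly when $i\notin R$. If $\supp(\rho)=N_G(i)$, the Markov property makes $x_i$ independent of $(g_i,h_i)$ under $\Pr_\rho$. With $p=\Pr_\rho[x_i=1]$, this gives
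\begin{equation}
\label{eqn:cov}
I(i,\rho)=\big|p\,\E_\rho[g_i+h_i]-p\,\E_\rho[pg_i+h_i]\big|=p(1-p)\,\big|\E_\rho[g_i]\big|.
\end{equation}
This settles the irrelevant variables.

\begin{claim}
\label{claim:irrelevant}
If $i\notin R$, then $I(i,\rho)=0$ for every $w$ and every $\rho$ with $\supp(\rho)=N_G(i)$.
\end{claim}

The relevant variables are handled by the following induction.

\begin{lemma}
\label{lem:main}
Fix $g:\cube{n}\to\{-1,0,1\}$ and a restriction $\rho$. If $g_\rho$ is not identically zero and depends on at most $m$ variables, then
\[
\E_w\Big[\big|\E_\rho[g]\big|^{-1/2}\Big]\leq\beta^{-m/2}.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. If $g_\rho$ is constant, as it is when $m=0$, then $|\E_\rho[g]|=1$ and the bound holds because $\beta<1$. Otherwise, pick a variable $x_j$ on which $g_\rho$ depends and split as in \eqref{eqn:split}.

Put $b=0$ if $g_{\rho^1}$ is identically zero, and $b=1$ if it is not. The choices of $j$ and $b$ do not involve $w$. In both cases $g_{\rho^b}$ is not identically zero and depends on at most $m-1$ variables, so $\E_w[|a_b|^{-1/2}]\leq\beta^{-(m-1)/2}$ by induction. Since the weights are independent, it is enough to show that, for every value of the weights other than $w_j$,
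\begin{equation}
\label{eqn:step}
\E_{w_j}\Big[\big|\E_\rho[g]\big|^{-1/2}\Big]\leq\big(\beta|a_b|\big)^{-1/2}.
\end{equation}
Here $a_0,a_1,r$ are constants, and we may assume $a_b\neq0$.

If $b=0$, then $a_1=0$, so \eqref{eqn:split} and Fact~\ref{fact:split}(c) give $|\E_\rho[g]|\geq\eta|a_0|\geq\beta|a_0|$.

If $b=1$, they give $|\E_\rho[g]|\geq\eta|a_1|\cdot|w_j+c|$ with $c=ra_0/a_1$. Now $w_j+c$ is uniform on an interval of length $2\sigma$, and the integral of $|u|^{-1/2}$ over such an interval is largest when it is centred at $0$. So the left side of \eqref{eqn:step} is at most
\[
\frac{1}{\sqrt{\eta|a_1|}}\cdot\frac{1}{2\sigma}\int_{-\sigma}^{\sigma}|u|^{-1/2}\,du=\frac{2}{\sqrt{\sigma\eta|a_1|}}=\big(\beta|a_1|\big)^{-1/2}.\qedhere
\]
\end{proof}

\begin{claim}
\label{claim:relevant}
If $i\in R$, then there is a restriction $\rho$ with $\supp(\rho)=N_G(i)$ such that, for every $\gamma>0$,
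\[
\Pr\nolimits_w\big[I(i,\rho)<\gamma^2\beta^k\big]\leq\gamma.
\]
\end{claim}

\begin{proof}
Take a point $z$ with $g_i(z)\neq0$, and let $\rho$ fix $N_G(i)$ according to $z$. In \eqref{eqn:cov} we have $p(1-p)\geq\eta/2\geq\beta$, by Fact~\ref{fact:split}(c). Lemma~\ref{lem:main} with $m=k-1$ therefore gives $\E_w[I(i,\rho)^{-1/2}]\leq\beta^{-k/2}$. Apply Markov's inequality.
\end{proof}

\begin{remark}
The induction follows a single branch. By splitting on the root variable, it proves Lemma~\ref{lem:main} whenever $g_\rho\not\equiv0$ has a decision tree of depth $m$, however many variables the tree contains. If $f$ has a decision tree of depth $k$, then $g_i$ has one of depth $2k$. So Claim~\ref{claim:relevant} holds for such $f$ with $\beta^{2k+1}$ in place of $\beta^k$. This is not needed for Theorem~\ref{thm:main}.
\end{remark}

\appendix

\section{Deferred Proof from Section~\ref{sec:prelims}}
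\label{app:prelims}

\begin{proof}[Proof of Fact~\ref{fact:split}]
On the subcube of $\rho^b$, the weight $w_j$ enters $W$ only through the constant factor $w_j^b$. This factor cancels on conditioning, which proves (a). It also shows that the two subcubes have total weights $Z_0$ and $w_jZ_1$, where $Z_0,Z_1$ do not involve $w_j$. Flipping $x_j$ matches the terms of $Z_0$ with those of $Z_1$ and changes $\bar\psi$ by at most $\|\partial_j\bar\psi\|_1\leq\lambda$. So (b) holds with $r=Z_0/Z_1$. For (c), the three reciprocals are $1+r/w_j$, $1+w_j/r$ and $w_j+r$. Each is at most $3e^\lambda$, because $1/2\leq w_j\leq3/2$.
\end{proof}

\section{Proof of the Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Claim~\ref{claim:relevant} with $\gamma=\delta/(2k)$, so that $\gamma^2\beta^k=2\tau$, and take a union bound over $R$. With probability at least $1-\delta/2$ over $w$, each $i\in R$ has a restriction $\rho$ of its neighbours with $I(i,\rho)\geq2\tau$. Fix such a $w$.

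Call a subcube an \emph{$i$-cell} if it fixes exactly the coordinates in $R\cup N_G(i)\cup\{i\}$. There are at most $2^{d+k+1}n$ cells in all, and each has probability at least $\eta^{d+k+1}$ by Fact~\ref{fact:split}. Let $\epsilon=\tau/10$. By Fact~\ref{fact:chernoff}, the frequency in $S$ of every cell is within a factor $1\pm\epsilon$ of its probability, except with probability at most
\[
2^{d+k+2}n\,\exp\big(-\epsilon^2\eta^{d+k+1}N/3\big)\leq\delta/2.
\]
Assume that all the frequencies are this accurate.

Each of $\E_\rho[yx_i]$, $\E_\rho[y]$ and $\E_\rho[x_i]$ in the definition of $I(i,\rho)$ is a ratio $\Pr[A]/\Pr[B]$, where $A$ and $B$ are disjoint unions of $i$-cells. Its empirical version is therefore off by a factor between $\frac{1-\epsilon}{1+\epsilon}\geq1-3\epsilon$ and $\frac{1+\epsilon}{1-\epsilon}\leq1+3\epsilon$. The true and empirical means all lie in $[0,1]$, so
\[
|I_S(i,\rho)-I(i,\rho)|\leq9\epsilon<\tau
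\]
for every pair $(i,\rho)$ that the algorithm examines. By Claim~\ref{claim:irrelevant} and the choice of $w$, it follows that $\rel=R$. Every cell has positive frequency, so every assignment to $R$ occurs in $S$. Thus $f$ is the only function of these variables that makes no error on $S$, and $\hat f=f$.

Finally, the algorithm computes at most $2^dn\leq Nn$ statistics, each in one pass over $S$. It can store $\hat f$ as the majority label of each assignment to $\rel$ that occurs in $S$, with the value $0$ elsewhere. The total time is $\poly(n,N)$.
\end{proof}

\end{document}
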